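\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\newcommand{\cones}{\cone_{\circ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Proof of the Polar Characterization of $D$-Maximal Pseudomonotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bueno and Cotrina proved that a pseudomonotone operator $T$ is $D$-maximal exactly when Hadjisavvas' operator $\widehat T$ agrees with its own pseudomonotone polar on the domain of $T$. Their proof rests on the result that $\widehat T$ is the greatest pseudomonotone operator equivalent to $T$. We give a short proof from the definitions which does not need that result: we compute the values of an operator that witnesses $D$-maximality, and find that they are the values of $\widehat T$.
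\end{abstract}

\section{Introduction}
Karamardian's pseudomonotonicity~\cite{Kar76} is a standard hypothesis in the study of variational inequalities; see the survey~\cite{HSW12}. It is unaffected when the values of an operator are multiplied by positive scalars. Hadjisavvas~\cite{Had03} defined an equivalence between operators which disregards such rescalings, and a corresponding notion of maximality, called $D$-maximality. He also described explicitly the greatest pseudomonotone operator $\widehat T$ equivalent to a given pseudomonotone operator $T$.

Mart\'inez-Legaz and Svaiter~\cite{MLS05} expressed maximal monotonicity as the equality of an operator with its polar. Bueno and Cotrina carried this approach over to quasimonotone operators in~\cite{BC16} and to pseudomonotone operators in~\cite{BC17}. The main theorem of the latter work, \cite[Theorem~5.2]{BC17}, characterizes $D$-maximality by the equation $\widehat T=(\widehat T)^\rho_D$.

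The only earlier proof that we know is the one in~\cite{BC17}. It imports two facts from~\cite[Proposition~2.1]{Had03}: that $\widehat T$ is always pseudomonotone, and that $\widehat T$ contains every pseudomonotone operator equivalent to $T$. They serve to transfer maximality to $\widehat T$ from the unspecified operator $S$ in the definition of $D$-maximality. (Throughout, we rely on~\cite{BC17} for the statements of~\cite{Had03}.)

Our purpose is to prove the same theorem without either fact. The polar equation for $S$ can be solved one point at a time, and its solution is the formula that defines $\widehat T$. So no extension of $S$ has to be constructed or tested for pseudomonotonicity. Section~2 fixes the notation, and section~3 records two immediate consequences of the definitions. The theorem is proved in section~4. Section~5, on which the theorem does not depend, gives a short proof of the two facts that were avoided. No external result is used in any proof.

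\section{Preliminary definitions and notation}
Let $X$ be a real Banach space with dual $X^*$, and write $\inner{x}{x^*}=x^*(x)$. An operator $T:X\tos X^*$ is regarded as a subset of $X\times X^*$. Its \emph{domain} and its \emph{set of zeros} are
\[
\dom(T)=\{x\in X : T(x)\neq\emptyset\},\qquad Z_T=\{x\in X : 0\in T(x)\}.
\]
For arbitrary sets $A\subset X^*$ and $C\subset X$, and for $x\in X$, put
\begin{gather*}
\cone(A)=\{ta : t\geq0,\ a\in A\},\qquad \cones(A)=\{ta : t>0,\ a\in A\},\\
N_C(x)=\{x^*\in X^* : \inner{y-x}{x^*}\leq 0\ \text{ for all } y\in C\}.
\end{gather*}

Two operators $S$ and $T$, pseudomonotone or not, are called \emph{equivalent} if they have the same domain and the same zeros, and $\cone(S(x))=\cone(T(x))$ at all other points of the domain. Removing the origin from these cones gives
\begin{equation}\label{eq:cones}
\cones(S(x))=\cones(T(x))\qquad\text{for all }x\notin Z_T,
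\end{equation}
where both sides are empty outside the domain.

Following~\cite{Had03}, define
\[
L(T,x)=\{y\in X : \inner{x-y}{y^*}\geq0\ \text{ for some } y^*\in T(y)\}
\]
and
\[
\widehat T(x)=
\begin{cases}
N_{L(T,x)}(x),&\text{if }x\in Z_T,\\
\cones(T(x)),&\text{if }x\notin Z_T.
\end{cases}
\]
The operator $\widehat T$ is equivalent to $T$. Indeed, the set in the first line contains $0$. The set in the second line does not contain $0$, is empty exactly when $T(x)$ is, and generates the same cone as $T(x)$.

\section{On the polar and equivalent operators}
For $(x,x^*),(y,y^*)\in X\times X^*$, consider the implications
\begin{align}
\inner{y-x}{x^*}\geq0\quad&\Longrightarrow\quad\inner{x-y}{y^*}\leq0,\label{eq:a}\\
\inner{x-y}{y^*}\geq0\quad&\Longrightarrow\quad\inner{y-x}{x^*}\leq0.\label{eq:b}
\end{align}
An operator is \emph{pseudomonotone} if~\eqref{eq:a} holds for any two of its elements. Exchanging the two elements, one may use~\eqref{eq:b} instead.

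Write $(x,x^*)\sim_p(y,y^*)$ when both implications hold. This says that one of the two duality products is negative or both vanish, which is the form of the relation used in~\cite{BC17}. The \emph{pseudomonotone polar} of $S$ and its restriction to the domain of $S$ are
\begin{gather*}
S^\rho=\{(x,x^*) : (x,x^*)\sim_p(y,y^*)\ \text{ for all }(y,y^*)\in S\},\\
S^\rho_D=S^\rho\cap(\dom(S)\times X^*).
\end{gather*}

The first lemma is the usual description of maximality by a polar, as in~\cite{MLS05} and~\cite[Section~4]{BC17}.

\begin{lemma}\label{lem:polar}
An operator $S$ satisfies $S=S^\rho_D$ if, and only if, it is pseudomonotone and has no proper pseudomonotone extension with the same domain.
\end{lemma}
\begin{proof}
The inclusion $S\subset S^\rho_D$ says that $S$ is pseudomonotone. When it holds, $S^\rho_D$ consists of the pairs that can be added singly to $S$ while keeping pseudomonotonicity and the domain, because $\sim_p$ is reflexive and symmetric. The reverse inclusion says that all such pairs are already in $S$.
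\end{proof}

\begin{lemma}\label{lem:L}
If $S$ and $T$ are equivalent, then $L(S,x)=L(T,x)$ for all $x\in X$.
\end{lemma}
\begin{proof}
A common zero $y$ belongs to both sets: take $y^*=0$. For any other $y$, by~\eqref{eq:cones}, the product $\inner{x-y}{y^*}$ takes the same signs on $S(y)$ as on $T(y)$.
\end{proof}

\section{On $D$-maximality}
A pseudomonotone operator $T$ is \emph{$D$-maximal pseudomonotone}~\cite{Had03} if some pseudomonotone operator $S$ equivalent to $T$ has no proper pseudomonotone extension with the same domain. By Lemma~\ref{lem:polar}, this means that some operator $S$ equivalent to $T$ satisfies $S=S^\rho_D$.

\begin{theorem}[{\cite[Theorem 5.2]{BC17}}]\label{thm:main}
A pseudomonotone operator $T:X\tos X^*$ is $D$-maximal pseudomonotone if, and only if, $\widehat T=(\widehat T)^\rho_D$.
\end{theorem}
\begin{proof}
If the equation holds, take $S=\widehat T$. Conversely, let $S$ be equivalent to $T$, with $S=S^\rho_D$. It suffices to show that $S(x)=\widehat T(x)$ for each $x$ in the common domain.

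Let $x\notin Z_T$. Multiplying $x^*$ by a positive scalar changes neither~\eqref{eq:a} nor~\eqref{eq:b}, so $S(x)=S^\rho(x)$ is closed under this operation. By~\eqref{eq:cones},
\[
S(x)=\cones(S(x))=\cones(T(x))=\widehat T(x).
\]

Let $x\in Z_T$. Since $(x,0)\in S\subset S^\rho$, we have $\inner{x-y}{y^*}\leq0$ for all $(y,y^*)\in S$. Thus~\eqref{eq:a} holds for all $(y,y^*)\in S$, whatever $x^*$ is. Only~\eqref{eq:b} remains, and it holds for all $(y,y^*)\in S$ exactly when $x^*\in N_{L(S,x)}(x)$. By Lemma~\ref{lem:L},
\[
S(x)=S^\rho(x)=N_{L(S,x)}(x)=N_{L(T,x)}(x)=\widehat T(x).\qedhere
\]
\end{proof}

\begin{remark}
The two properties of the polar verified in this proof were observed by Bueno and Cotrina. Invariance under positive scaling is part of~\cite[Proposition~3.8]{BC17}, and the equality $T^\rho(x)=\widehat T(x)$ at a zero is noted after~\cite[Proposition~5.1]{BC17}. Also, Lemma~\ref{lem:L} underlies Hadjisavvas' identity $\widehat S=\widehat T$ for equivalent operators. The simplification comes from applying these observations to $S$, for which the polar equation is already available. They then suffice to prove the theorem.
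\end{remark}

The passage from $S$ to $T$ goes through the sets $L(\cdot,x)$ because equivalent operators may have different polars. This can be seen with an operator from~\cite{Had03}, which also appears in~\cite[Example~5.8]{BC17}.

\begin{example}
Take $X=\R$ and $T=\{(0,-1),(1,0)\}$. Then $L(T,1)=\{1\}$, and
\[
\widehat T(0)=(\widehat T)^\rho(0)={]-\infty,0[},\qquad \widehat T(1)=(\widehat T)^\rho(1)=\R.
\]
Hence $T$ is $D$-maximal pseudomonotone. However, $T^\rho(0)={]-\infty,0]}$. So $T$ and $\widehat T$ have different polars, and $T^\rho_D$ cannot replace $(\widehat T)^\rho_D$ in Theorem~\ref{thm:main}.
\end{example}

\section{On the greatest equivalent operator}
Hadjisavvas' result was not needed above, but it too follows quickly from Lemma~\ref{lem:L}, provided that the sets $L(T,x)$ are used at all points and not only at zeros. The definition of pseudomonotonicity, in the form~\eqref{eq:b}, reads
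\begin{equation}\label{eq:test}
S\text{ is pseudomonotone}\iff S(x)\subset N_{L(S,x)}(x)\ \text{ for all }x\in X.
\end{equation}
The quasimonotone counterpart of this test is contained in~\cite[Propositions~3.7 and~4.1]{BC16}; see~\cite[Theorem~2.11]{DPP26} for a related result on cyclically quasimonotone operators. What makes~\eqref{eq:test} useful here is that the normal cones in it are shared by all equivalent operators.

\begin{proposition}[{cf.\ \cite[Proposition 2.1]{Had03}}]
Let $T$ be pseudomonotone and let $S$ be any operator equivalent to $T$. Then $\widehat S=\widehat T$, and $S$ is pseudomonotone if, and only if, $S\subset\widehat T$. In particular, $\widehat T$ is the greatest pseudomonotone operator equivalent to $T$.
\end{proposition}
\begin{proof}
Equation~\eqref{eq:cones} and Lemma~\ref{lem:L} give $\widehat S=\widehat T$. Put $N(x)=N_{L(T,x)}(x)=N_{L(S,x)}(x)$. This cone contains $T(x)$, by~\eqref{eq:test} applied to $T$. For $x\notin Z_T$ we therefore have
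\[
S(x)\subset\cones(T(x))=\widehat T(x)\subset N(x),
\]
while for $x\in Z_T$ we have $\widehat T(x)=N(x)$. Thus $S\subset\widehat T$ if, and only if, $S\subset N$. By~\eqref{eq:test}, the latter means that $S$ is pseudomonotone. Taking $S=\widehat T$ shows that $\widehat T$ is pseudomonotone, which gives the last assertion.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BC16}
O.~Bueno and J.~Cotrina.
\newblock On maximality of quasimonotone operators.
\newblock arXiv:1609.09369, 2016.

\bibitem{BC17}
O.~Bueno and J.~Cotrina.
\newblock The pseudomonotone polar for multivalued operators.
\newblock {\em Optimization}, 66(5):691--703, 2017.
\newblock Statement numbers refer to arXiv:1611.02327.

\bibitem{DPP26}
L.~De~Pascale and P.~Pegon.
\newblock The quasi-convex Rockafellar theorem.
\newblock arXiv:2610.20542, 2026.

\bibitem{Had03}
N.~Hadjisavvas.
\newblock Continuity and maximality properties of pseudomonotone operators.
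\newblock {\em J. Convex Anal.}, 10(2):465--475, 2003.

\bibitem{HSW12}
N.~Hadjisavvas, S.~Schaible, and N.-C. Wong.
\newblock Pseudomonotone operators: a survey of the theory and its applications.
\newblock {\em J. Optim. Theory Appl.}, 152(1):1--20, 2012.

\bibitem{Kar76}
S.~Karamardian.
\newblock Complementarity problems over cones with monotone and pseudomonotone maps.
\newblock {\em J. Optim. Theory Appl.}, 18(4):445--454, 1976.

\bibitem{MLS05}
J.~E. Mart\'inez-Legaz and B.~F. Svaiter.
\newblock Monotone operators representable by l.s.c.\ convex functions.
\newblock {\em Set-Valued Anal.}, 13(1):21--46, 2005.

\end{thebibliography}
\end{document}
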